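# Neural Low-Degree Filtering at Large Width: Sharp Rates and a Limit Without Eigengaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Low-Degree Filtering (Neural LoFi), introduced by Dandi et al., builds a deep representation by alternating a label-weighted spectral filter with a random nonlinear lift. Its main theorem shows that, for a fixed dataset and under an eigengap assumption, the learned features converge as the width $p$ grows. It gives no rate. We strengthen this theorem in three ways. First, the error is $O(p^{-1/2})$ at every depth, and this order is exact. When $n$ random samples are reused at every layer, the distance to the population features is $O(p^{-1/2}+n^{-1/2})$. Second, we remove the eigengap assumption for a class of activations that contains ReLU and all polynomials. The features then converge in law for every dataset and every depth, and the limit can be random. Third, for a single layer we prove scale-free bias and variance bounds that hold essentially down to the width at which the lift drowns the signal.

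## 1 Introduction

Infinite-width limits turn a neural network into an object one can compute with [3, 4]. Such a limit describes a real network only if finite widths come close to it. This is delicate when the representation is learned, because the noise of one layer changes what the next layer selects.

Neural LoFi [1] is a model of feature learning in which this question can be posed exactly. Each layer diagonalizes a label-weighted moment matrix, keeps a few eigendirections, and expands them by random features. Theorem 1 of [1] identifies the selected features as maximizers of a label correlation over the unit sphere of a reproducing kernel Hilbert space (RKHS). It then shows that they converge to the maximizers for a deterministic limiting kernel. This convergence is qualitative, concerns a fixed dataset, and assumes separated eigenvalues. Two questions remain:

> *How wide must the network be before it learns the limiting features? And what does it learn when the eigenvalues are not separated?*

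In this work we address both. Theorem 1 gives the exact rate at every depth, for all the activations allowed in [1]. The sample size, dimension and ranks enter the constants only through the gaps and the moments of the data. Width and sample size may therefore grow together at any relative speed.

The analysis yields two further lessons. First, the gap is needed to make the limit deterministic, but for ReLU it is not needed for a limit to exist. At a tie, the vanishing noise of the lift decides which feature is learned (Theorem 2). Second, features emerge in width, as [1] argues that they do in sample size. The threshold involves squared eigenvalues and a signed diagonal term, so cancellations between labels can make it far smaller than the usual effective dimension (Theorem 3).

Section 2 sets up the model and states the rate. Section 3 develops the two lessons and discusses earlier work, and Section 4 gives examples. The proofs are in the appendices.

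## 2 Neural LoFi and its infinite-width limit

### 2.1 Setup

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_m$ for the Euclidean, operator, Frobenius and $L^m$ norms. The activation is pseudo-Lipschitz:
$$|\sigma(a)-\sigma(b)|\le C(1+|a|+|b|)^{q-1}|a-b|.$$
Let $P$ be a law of $(x,y)\in\mathbb R^d\times\mathbb R$ with all moments finite. The algorithm runs on a measure $\widehat P$, in one of two settings.

- **Fixed data**, as in [1]. Here $\widehat P=P$ is the empirical measure of $n$ given points, and we put $\delta_n=0$.
- **Random data.** Here $\widehat P$ is the empirical measure of $n$ independent draws from $P$, and we put $\delta_n=n^{-1/2}$.

Start from $z_0(x)=x$. Layer $\ell$ forms
$$\hat u_\ell=\int y\,z_{\ell-1}\,d\widehat P,\qquad \widehat C_\ell=\int y\,z_{\ell-1}z_{\ell-1}^\top\,d\widehat P .$$
Let $\hat v_0=\hat u_\ell/|\hat u_\ell|$, or $0$ if $\hat u_\ell=0$. Let $(\hat\lambda_j,\hat v_j)_{j\ge1}$ be the eigenpairs of $\widehat C_\ell$, by decreasing $|\hat\lambda_j|$. The learned features are $\psi=\langle\hat v_0,z_{\ell-1}\rangle$ and $\varphi_j=\langle\hat v_j,z_{\ell-1}\rangle$. The filter and the lift are
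$$g_\ell=(\psi,\varphi_1,\dots,\varphi_{k_\ell}),\qquad z_\ell(x)=p_\ell^{-1/2}\big(\sigma(\langle r_{\ell,i},g_\ell(x)\rangle)\big)_{i\le p_\ell}.$$
The $r_{\ell,i}$ are independent with standard Gaussian law $\pi$, as in the implementation of [1].

The *infinite-width recursion* makes the same steps with $P$ in place of $\widehat P$, and with the function $\sigma(\langle\cdot,g_\ell^\infty(x)\rangle)\in L^2(\pi)$ in place of $z_\ell(x)$. We denote its moments by $u_\ell$ and $H_\ell$, the eigenpairs of $H_\ell$ by $(\lambda_j,e_j)$, and its features by $g^\infty_\ell=(\psi^\infty,\phi_1,\dots,\phi_{k_\ell})$. For fixed data these are the limiting RKHS maximizers of [1]. We pad finite spectra with zeros and define
$$\Delta_\ell=\min\{1,\ \|u_\ell\|_2,\ |\lambda_{k_\ell}|-|\lambda_{k_\ell+1}|\}.$$

### 2.2 The rate of convergence

The law of a lift is unchanged by a rotation of $g_\ell$, so we compare features up to rotation.

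**Theorem 1 (Sharp infinite-width convergence).** *Assume $\Delta_1,\dots,\Delta_\ell>0$, and let $\nu$ be a test distribution with all moments finite.*

**(i) Rate.** *In both settings there is a random orthogonal matrix $O_\ell$ such that, for every $m\ge2$,*
$$\Big(\mathbb E\!\int|O_\ell g_\ell-g_\ell^\infty|^m d\nu\Big)^{1/m}\le C\,E_\ell,\qquad E_\ell=\sum_{s=1}^{\ell}\frac{\delta_n+\Delta_s^{-1}p_{s-1}^{-1/2}}{\Delta_s\Delta_{s+1}\cdots\Delta_\ell},$$
*where $p_0^{-1/2}:=0$. The constant $C$ depends only on $\sigma,\ell,m$ and on finitely many moments of $|x|$ and $|y|$ under $P$ and $\nu$. The same bound holds for a single $\pm\varphi_j-\phi_j$, once $\Delta_\ell$ is lowered to at most the distance from $|\lambda_j|$ to the other $|\lambda_i|$.*

*For (ii) and (iii), take fixed data, all widths equal to $p$, and $\ell\ge2$. Let $j\le k_\ell$ be such that $|\lambda_j|$ differs from all other $|\lambda_i|$.*

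**(ii) Matching lower bound.** *If $\sigma$ is not constant and the support of $\nu$ contains the training inputs, then*
$$\liminf_{p\to\infty}\ p\;\mathbb E\min_\pm\|\varphi_j\mp\phi_j\|^2_{L^2(\nu)}>0 .$$

**(iii) Fluctuations.** *Let $S$ be a finite set that contains the training inputs and on which $g_1^\infty,\dots,g^\infty_{\ell-1}$ do not vanish. With a suitable sign, $\sqrt p\,(\pm\varphi_j-\phi_j)$ restricted to $S$ converges in law to a centered Gaussian vector.*

The proof in [1] passes through the square root and pseudo-inverse of an $n\times n$ Gram matrix. For (i) we index everything by neurons instead. Up to inherited errors, $\widehat C_\ell$ is a random kernel matrix in the weights of the previous lift, and neither $n$ nor $d$ appears in its analysis.

## 3 Lessons from finite width: ties and emergence

### 3.1 The limit without an eigengap

Take fixed data, equal widths $p$, and a finite set $S$ containing the training inputs. Let $\Phi_\ell$ be the matrix with rows $g_\ell(x)$, $x\in S$, and let $G_\ell$ be the Gram matrix of $z_\ell$ on $S$.

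The algorithm leaves open the signs of eigenvectors and the choice among exactly equal $|\hat\lambda_j|$. We fix any convention that makes $\Phi_\ell$ a semialgebraic function of $G_{\ell-1}$. One example is to take the lexicographically largest admissible $\Phi_\ell$. Indeed, for $p\ge|S|+k_\ell$ the admissible values form a compact set that depends semialgebraically on $G_{\ell-1}$ alone.

**Theorem 2 (Convergence without a gap).**

**(i) Existence at every depth.** *Let $\sigma$ be continuous, and polynomial on each of $(-\infty,0]$ and $[0,\infty)$. For every dataset, depth $L$ and choice of ranks, $(\Phi_1,\dots,\Phi_L)$ converges in law as $p\to\infty$. The limit is almost surely a run of the infinite-width recursion, for some choice among tied eigenvectors. (If $u_\ell=0$, the linear direction may be any vector of norm at most one.)*

**(ii) The law at the first tie.** *Let $\sigma$ be any pseudo-Lipschitz activation and $\ell\ge2$. Assume, for $s<\ell$, that $\Delta_s>0$ and $g_s^\infty$ does not vanish on $S$. Let $\lambda\ne0$ be an eigenvalue of $H_\ell$ of multiplicity $J\ge2$, with limiting features $F\in\mathbb R^{S\times J}$.*

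*List by decreasing $|\hat\lambda|$ the $J$ features whose eigenvalues tend to $\lambda$. Up to signs, they converge in law to $F\Omega$. Here $\Omega$ is the ordered eigenbasis of a centered Gaussian symmetric matrix whose spectrum is almost surely simple. For $1\le j<J$, the span of the first $j$ columns of $F\Omega$ is not deterministic.*

Part (i) covers ReLU, leaky ReLU, their powers and all polynomials. Part (ii) shows that convergence in law cannot be upgraded to a deterministic limit.

> *At a tie, an arbitrarily wide network still learns a feature that depends on its random seed.*

### 3.2 Emergence in width

In high dimension the $\lambda_j$ are small, and Theorem 1 then asks for a large width. We now study one layer relative to the size of $\lambda_k$.

Take fixed data and any fixed map $g$, such as the raw input or the output of earlier layers. Put $f_x(r)=\sigma(\langle r,g(x)\rangle)$ and $K(x,x')=\langle f_x,f_{x'}\rangle$. Lift $g$ with $p$ neurons and filter. The algorithm diagonalizes $[h(r_i,r_j)/p]_{i,j\le p}$, where
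$$h(r,r')=\int y\,f_x(r)f_x(r')\,dP=\sum_j\lambda_je_j(r)e_j(r'). \tag{1}$$
The limiting features are $\phi_j(x)=\langle e_j,f_x\rangle$. Let $T$ be the integral operator of $K$ on $L^2(\nu)$.

**Definition 1 (Critical width).** For $\lambda_k\neq0$, put $\omega(r)=\sum_{j>k}\lambda_je_j(r)^2$ and
$$p^\star=\sum_j\min\Big\{1,\frac{\lambda_j^2}{\lambda_k^2}\Big\}+\frac{\|\omega\|_2}{|\lambda_k|}.$$

**Assumption 1 (Hypercontractivity in the weights).** Let $\mathcal F$ be the span of the $f_x$, for $x$ a training input or in the support of $\nu$. For every $m\ge2$,
$$\|a\|_m\le\kappa_m\|a\|_2\quad(a\in\mathcal F),\qquad \|\omega\|_m\le\kappa_m(\|\omega\|_2+k|\lambda_k|).$$

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(a) The activation is a polynomial and the data are arbitrary. Then $\kappa_m$ depends only on $m$ and the degree.*

*(b) The activation is pseudo-Lipschitz and there are $N$ training and test inputs. They satisfy $\frac12\le|g(x)|\le2$, and the cosines between the $g(x)$ are at most $N^{-\beta}$ in modulus, for some $\beta>0$. Then $\kappa_m$ depends only on $m,\sigma,\beta$ and $|\lambda_1/\lambda_k|$.*

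Case (b) holds with high probability for ReLU on polynomially many random points of the sphere.

**Theorem 3 (Emergence in width).** *Let Assumption 1 hold, and fix $\gamma,\varepsilon\in(0,1)$. The constants below depend only on $\gamma$, $\varepsilon$ and $(\kappa_m)$.*

**(i) Above the threshold.** *Suppose that $|\lambda_{k+1}|\le(1-\gamma)|\lambda_k|$ and $p^{1-\varepsilon}\ge p^\star$. For $f_x,f_{x'}\in\mathcal F$, the filtered kernel $Q=\sum_{j\le k}\varphi_j(x)\varphi_j(x')$ satisfies*
$$\operatorname{Var}Q\le \frac{C}{p}\|f_x\|_2^2\|f_{x'}\|_2^2,\qquad \Big|\mathbb EQ-\sum_{j\le k}\phi_j(x)\phi_j(x')\Big|\le \frac{Cp^\star}{p}\|f_x\|_2\|f_{x'}\|_2 .$$
*If also $k=1$ or $|\lambda_k|\le(1-\gamma)|\lambda_{k-1}|$, then*
$$\mathbb E\min_\pm\|\varphi_k\mp\phi_k\|_{L^2(\nu)}^2\le C\Big(\frac{\operatorname{Tr}T}{p}+\|T\|\Big(\frac{p^\star}{p}\Big)^2\Big). \tag{2}$$

**(ii) Below the threshold.** *If $Ck\le p\le p^\star/4$, then with probability at least $0.9$,*
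$$\Big|\int y\,\varphi_k^2\,dP\Big|\ \ge\ \frac16\sqrt{\frac{p^\star}{p}}\ \Big|\int y\,\phi_k^2\,dP\Big| .$$

For $p\ll p^\star$, the selected feature thus beats the infinite-width optimum by an unbounded factor. Its apparent relevance comes from the noise of the lift.

### 3.3 Further related works

**Neural LoFi and rainbow networks —** Besides its Theorem 1, [1] records an $O_P(n/\sqrt p)$ Gram-matrix rate for a non-adaptive layer and a projected width bound in one Hermite model. Its sample-complexity bound conditions on the previous kernel, whereas Theorem 1(i) allows that kernel to be learned from the same sample. The follow-up [2] takes sequential infinite-width limits of a three-layer variant. We borrow the alignment of layers by rotations from [4], where the weight covariances are prescribed rather than selected from the finite network.

**Random kernel matrices —** For one layer, limit theorems for eigenvalues and projections go back to [5, 6]; see [7] for recent expansions and [12] for unsupervised kernel PCA with random features. Relative bounds appear in [8, 9, 10], in terms of absolute eigenvalue sums or relative ranks. Our split into a head and a tail follows [8, 9]. The closest precedent for Theorem 3(i) is the bias–variance theory of [11], which treats Gaussian covariance matrices through their trace. Our kernel is indefinite and our features are not Gaussian. The leave-one-out treatment of resolvent forms is classical [14].

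**Ties and tame geometry —** The mechanism in Theorem 2(ii) is that of Anderson [13] for repeated principal components. We add its propagation through learned layers and the proof that the tie always breaks. O-minimality was used in [15] to obtain limits of gradient flows. Here it gives a limit in width, where successive ties may be decided at different orders in $p^{-1/2}$.

## 4 Solvable illustrations

**A random limit.** Take ReLU and $d=3$. Give label $1$ to the three coordinate vectors, and label $-3$ to $\epsilon(1,1,1)$ with $\epsilon>0$ small. Let $k_1=3$, so that $\Delta_1>0$.

On the first three points, the limiting kernel has a diagonal value $a$ and an off-diagonal value $b\in(0,a)$. Hence $H_2$ has the double eigenvalue $(a-b)/4$. Its other two possibly nonzero eigenvalues tend to $(a+2b)/4$ and $0$ as $\epsilon\to0$. So $\lambda_2=\lambda_3$, and $k_2=2$ cuts through the tie.

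The traceless part of the Gaussian matrix in Theorem 2(ii) is invariant in law under a rotation of order three, so it is isotropic. Thus, up to sign, $\varphi_2$ converges in law to $\cos\vartheta\,\phi_2+\sin\vartheta\,\phi_3$ with $\vartheta$ uniform.

**Cancellation.** Take $\sigma(t)=t$, so that the $e_j$ are independent standard Gaussians. Let $\lambda_1=1$, and let $N\ge4$ further eigenvalues have modulus $N^{-1/2}$. If they are all positive, then $p^\star\asymp\sqrt N$ for $k=1$. If half are negative, then $p^\star=2+\sqrt2$. The trace norm is $1+\sqrt N$ in both cases.

## 5 Conclusion

With eigengaps, Neural LoFi approaches its kernel limit at the exact rate $p^{-1/2}$. Without them, ReLU networks still have a limit at every depth, and it may be random.

Three points remain open. We do not claim that the dependence of Theorem 1 on depth and gaps is optimal. Theorem 2(i) has no rate, and for general activations we identify the limit only at the first tie. Theorem 3 concerns one layer and leaves a factor $p^\varepsilon$ between its two regimes.

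## References

[1] Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering: a spectral theory of hierarchical feature learning. arXiv:2605.13612.

[2] Y. Dandi, M. Vilucchio, H. Tabanelli, F. Krzakala. Neural LoFi with backward coupling. arXiv:2610.32849.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.

[4] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. JMLR, 2024.

[5] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. Bernoulli, 2000.

[6] V. Koltchinskii. Asymptotics of spectral projections of some random matrices approximating integral operators. High Dimensional Probability, 1998.

[7] E. Bae, W. Polonik. First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets. arXiv:2602.00999.

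[8] M. Braun. Accurate error bounds for the eigenvalues of the kernel matrix. JMLR, 2006.

[9] E. Araya Valdivia. Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108.

[10] B. Stankewitz, M. Wahl. Higher-order spectral perturbation expansions II. arXiv:2606.16373.

[11] V. Koltchinskii, K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. arXiv:1408.4643.

[12] B. Sriperumbudur, N. Sterge. Approximate kernel PCA using random features. arXiv:1706.06296.

[13] T. W. Anderson. Asymptotic theory for principal component analysis. Ann. Math. Statist., 1963.

[14] Z. Bai, B. Miao, G. Pan. On asymptotics of eigenvectors of large sample covariance matrix. Ann. Probab., 2007.

[15] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

[16] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. SIAM J. Numer. Anal., 1970.

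[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

[18] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. Israel J. Math., 1994.

[19] R. Cluckers, D. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J., 2011.

[20] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[21] A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. Ann. Statist., 2016.

[22] M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.

[23] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[24] M. Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. Z. Wahrsch. Verw. Gebiete, 1977.

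## Appendix A. The rate: proof of Theorem 1(i)

Let $\mu=(P+\widehat P+\nu)/3$, where test points get label $0$. Write $X=\mathcal O(\delta)$ if $(\mathbb E\int|X|^md\mu)^{1/m}\le C_m\delta$ for every $m\ge2$, with $C_m$ as in the theorem. By Hölder's inequality, $\mathcal O(\delta)\mathcal O(\delta')=\mathcal O(\delta\delta')$.

We often use the Marcinkiewicz–Zygmund inequality for i.i.d. Hilbert-valued $X_i$:
$$\Big\|\,\Big|\frac1N\sum_{i\le N}X_i-\mathbb EX_1\Big|\,\Big\|_m\le C_mN^{-1/2}\big\||X_1|\big\|_m. \tag{3}$$

**Step 0: moments.** We have $|g_\ell|\le\sqrt2|z_{\ell-1}|$. Given the sample and the earlier weights, Jensen's inequality gives $\mathbb E|z_\ell(x)|^m\le C(1+|g_\ell(x)|)^{qm}$. By induction $g_\ell,z_\ell=\mathcal O(1)$, and likewise at infinite width. No gap is used here.

**Step 1: coupling.** Assume $O_\ell g_\ell-g^\infty_\ell=\mathcal O(E_\ell)$, where $O_\ell$ is determined by the sample and the weights of the layers before $\ell$. We prove the same for layer $\ell+1$, and drop its index. Put $p=p_\ell$ and
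$$E=E_{\ell+1}=\Delta^{-1}(E_\ell+\delta_n)+\Delta^{-2}p^{-1/2}.$$
By Step 0 we may assume $E\le1$.

The vectors $r_i=O_\ell r_{\ell,i}$ are i.i.d. Gaussian, and independent of the sample and the earlier weights. For a function $a$ of a weight vector, write
$$\mathbf a=p^{-1/2}(a(r_i))_{i\le p}.$$
Let $f_x(r)=\sigma(\langle r,g^\infty_\ell(x)\rangle)$. Define $h$ by (1), so that $h$ is the kernel of $H$, and put $\mathbf C=[h(r_i,r_j)/p]=\int y\,\mathbf f_x\mathbf f_x^\top dP$.

Since $\langle r_{\ell,i},g_\ell\rangle=\langle r_i,O_\ell g_\ell\rangle$, the conditional expectation of $|z_\ell(x)-\mathbf f_x|^m$ is at most
$$C(1+|g_\ell|+|g_\ell^\infty|)^{m(q-1)}|O_\ell g_\ell-g_\ell^\infty|^m .$$
Thus $z_\ell-\mathbf f_x=\mathcal O(E_\ell)$. Next,
$$\widehat C-\mathbf C=\int y\,(z_\ell z_\ell^\top-\mathbf f_x\mathbf f_x^\top)\,d\widehat P+\int y\,\mathbf f_x\mathbf f_x^\top d(\widehat P-P).$$
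Use $\widehat P\le3\mu$ for the first term, and (3) given the $r_i$ for the second. The first moment is treated identically, so
$$\|\widehat C-\mathbf C\|_F+|\hat u-\mathbf u|=\mathcal O(E_\ell+\delta_n). \tag{4}$$

**Step 2: eigenvalues.** All moments of $h(r,r')$ and $h(r,r)$ are bounded. Put $h_i=h(r_i,\cdot)$ and $\Gamma=[\langle h_i,h_j\rangle/p]$. Then
$$(\mathbf C^2-\Gamma)_{ij}=p^{-2}\sum_l\big(h(r_i,r_l)h(r_l,r_j)-\langle h_i,h_j\rangle\big)=\mathcal O(p^{-3/2}).$$
This follows from (3) given $r_i,r_j$, since the terms $l\in\{i,j\}$ contribute $\mathcal O(p^{-2})$. Hence $\|\mathbf C^2-\Gamma\|_F=\mathcal O(p^{-1/2})$.

The matrix $\Gamma$ has the same nonzero eigenvalues as $p^{-1}\sum_ih_i\otimes h_i$, which is within $\mathcal O(p^{-1/2})$ of $H^2$ by (3). By Weyl's inequality, the singular values of $\mathbf C$ satisfy $\max_i|s_i(\mathbf C)^2-\lambda_i^2|=\mathcal O(p^{-1/2})$.

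Let $\mathcal B$ be the event $\max_i\big||\hat\lambda_i|-|\lambda_i|\big|>\Delta/2$. On $\mathcal B$, either $\|\widehat C-\mathbf C\|>\Delta/4$ or $\max_i|s_i(\mathbf C)^2-\lambda_i^2|>\Delta^2/16$. Therefore $1_{\mathcal B}=\mathcal O(E)$. By Step 0 it suffices to work outside $\mathcal B$.

**Step 3: eigenvectors.** Put $e=(e_1,\dots,e_k)$, $\phi=(\phi_1,\dots,\phi_k)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $V=[\mathbf e_1,\dots,\mathbf e_k]$. Bessel's inequality gives $|\Lambda e(r)|\le\|h(r,\cdot)\|_2$, so $e(r_i)=\mathcal O(\Delta^{-1})$. By (3),
$$\|V^\top V-I\|_F=\mathcal O(\Delta^{-2}p^{-1/2}),\qquad V^\top\mathbf f_x-\phi(x)=\mathcal O(\Delta^{-1}p^{-1/2}).$$
In particular $\|V\|=\mathcal O(1)$.

Row $i$ of $\mathbf CV-V\Lambda$ is $p^{-3/2}\sum_l\big(h(r_i,r_l)e(r_l)-\Lambda e(r_i)\big)$. Given $r_i$, the terms with $l\ne i$ are centered and independent. So $\|\mathbf CV-V\Lambda\|_F=\mathcal O(\Delta^{-1}p^{-1/2})$, and (4) gives $\|\widehat CV-V\Lambda\|_F=\mathcal O(\Delta E)$.

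Let $\widehat V=[\hat v_1,\dots,\hat v_k]$ and $\widehat\Pi=\widehat V\widehat V^\top$. Outside $\mathcal B$ we have $|\hat\lambda_i-\lambda_j|\ge\Delta/2$ for $j\le k<i$. Expanding each column in the eigenbasis of $\widehat C$, as in [16], yields
$$\|(I-\widehat\Pi)V\|_F\le\frac2\Delta\|\widehat CV-V\Lambda\|_F=\mathcal O(E).$$

Take the polar decomposition $\widehat V^\top V=O^\top A$, with $A\succeq0$. Since $A^2=V^\top V-V^\top(I-\widehat\Pi)V$, we get $\|A-I\|_F\le\|A^2-I\|_F=\mathcal O(E)$. Hence
$$V-\widehat VO^\top=(I-\widehat\Pi)V+\widehat VO^\top(A-I)$$
is $\mathcal O(E)$ in Frobenius norm. It follows that
$$O\widehat V^\top z_\ell-\phi=(\widehat VO^\top-V)^\top z_\ell+V^\top(z_\ell-\mathbf f_x)+(V^\top\mathbf f_x-\phi)=\mathcal O(E).$$
For a single separated feature, repeat this step with $V=\mathbf e_j$ and $\widehat V=\hat v_j$. Then $O=\pm1$.

**Step 4: the linear feature.** By (3),
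$$\big||\mathbf u|-\|u\|_2\big|\le\Delta^{-1}\big||\mathbf u|^2-\|u\|_2^2\big|=\mathcal O(\Delta^{-1}p^{-1/2}).$$
With (3) and (4), this gives
$$\|u\|_2(\psi-\psi^\infty)=(\|u\|_2-|\hat u|)\psi+\langle\hat u,z_\ell\rangle-\langle u,f_x\rangle=\mathcal O(\Delta E).$$
So $O_{\ell+1}=1\oplus O$ closes the induction.

For the first layer, run the same steps with $\mathbf f_x=x$, $\mathbf u=u_1$, $\mathbf C=H_1$ and $V$ its eigenvectors. The inherited error and all terms in $p^{-1/2}$ vanish. ∎

## Appendix B. Fluctuations and the first tie

### B.1 The Gram matrix

Let $Y$ be the diagonal matrix on $S$ with $Y_{xx}=n^{-1}\sum_{i:x_i=x}y_i$. Let $Z$ have rows $z_{\ell-1}(x)$. Then $G=G_{\ell-1}=ZZ^\top$ and $\widehat C_\ell=Z^\top YZ$. So $GY$ and $\widehat C_\ell$ have the same nonzero eigenvalues, with multiplicities, and
$$GY\varphi_j=\hat\lambda_j\varphi_j,\qquad \varphi_i^\top Y\varphi_j=\hat\lambda_j1_{i=j}. \tag{5}$$
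The same holds at infinite width.

Define $\mathcal K(\Phi)=\mathbb E[\sigma(\Phi r)\sigma(\Phi r)^\top]$. This map is locally Lipschitz, and $\mathcal K(\Phi O)=\mathcal K(\Phi)$ for orthogonal $O$. Put $G_s^\infty=\mathcal K(\Phi_s^\infty)$.

**Lemma 1.** *Assume $\Delta_1,\dots,\Delta_s>0$, and let $f(r)=\sigma(\Phi_s^\infty r)$. Then $W_p=\sqrt p(G_s-G_s^\infty)$ is tight. Every limit point has the form $B+\Xi$, where $\Xi$ is independent of $B$ and is centered Gaussian with the covariance of $f(r)f(r)^\top$. If $g^\infty_1,\dots,g^\infty_s$ do not vanish on $S$, then $W_p$ converges and $B$ is centered Gaussian.*

*Proof.* Write $W_p=B_p+\Xi_p$, with $B_p=\sqrt p(\mathcal K(\Phi_s)-G_s^\infty)$. Theorem 1(i) shows that $B_p$ is tight. In the coupling of Step 1, $\Xi_p$ differs from $p^{-1/2}\sum_i(f(r_i)f(r_i)^\top-G_s^\infty)$ by a conditionally centered sum whose variance tends to zero. The latter sum of i.i.d. terms is independent of $B_p$ and obeys the central limit theorem. This proves the first two claims.

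For the last claim we use induction, starting from $B_p=0$ when $s=1$. Let $G=G_{s-1}$. The linear feature is $GY\mathbf 1/(\mathbf 1^\top YGY\mathbf 1)^{1/2}$, which is smooth near $G^\infty_{s-1}$.

The second-order features $\widehat F$ satisfy $\widehat F\widehat F^\top=Q$, where $Q=\Pi(GY)G$ and $\Pi(GY)$ is the Riesz projector on the $k_s$ leading eigenvalues. By the gap, $Q$ is smooth in $G$. Put $U=YF\Lambda^{-1}$, where $F$ holds the limiting features. Then $QU(U^\top QU)^{-1/2}$ is smooth near $G_{s-1}^\infty$, equals $F$ there, and equals $\widehat F$ times an orthogonal matrix.

Finally, $\mathcal K$ is differentiable at any $\Phi$ without a zero row. Indeed $\sigma$ is differentiable almost everywhere, so dominated convergence gives directional derivatives that are linear in the direction, and $\mathcal K$ is locally Lipschitz. By the delta method, $B$ is a linear image of the Gaussian limit at the previous layer. ∎

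### B.2 Proof of Theorem 1(ii) and (iii)

Apply Lemma 1 with $s=\ell-1$, and write $(\lambda,e,\phi)=(\lambda_j,e_j,\phi_j)$. Since $\lambda$ is simple and nonzero, (5) defines $\pm\varphi_j$ as a smooth function of $G$ near $G^\infty$. The delta method gives (iii).

The derivative $\dot\varphi=D(W)$ in a direction $W$ satisfies
$$WY\phi+G^\infty Y\dot\varphi=\dot\lambda\phi+\lambda\dot\varphi,\qquad \dot\lambda=2\phi^\top Y\dot\varphi. \tag{6}$$
For any input $x$, adjoin $x$ to the training inputs and put
$$v(x)=\operatorname{Var}D(\Xi)(x)=\mathbb E_r\big[D(f(r)f(r)^\top-G^\infty)(x)^2\big].$$
Row $x$ of (6) shows that $v$ is continuous.

Because $\Xi$ is centered and independent of $B$, Fatou's lemma along subsequences gives
$$\liminf_p\ p\,\mathbb E\min_\pm|\varphi_j(x)\mp\phi(x)|^2\ge v(x).$$
By Fatou's lemma in $x$, part (ii) follows if $v>0$ at some training input.

Suppose not. Since $f(r)^\top Y\phi=\lambda e(r)$, equation (6) then gives $e(r)f_x(r)=\phi(x)$ for every training input $x$ and, by continuity, every $r$. Multiplying by $y\phi(x)$ and averaging gives $e(r)^2=1$. So the continuous function $e$ is constant, and each of these $f_x$ is constant in $r$. As $\sigma$ is not constant, $g^\infty_{\ell-1}$ vanishes on the training set. This contradicts $\Delta_{\ell-1}>0$. ∎

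### B.3 Proof of Theorem 2(ii)

By Lemma 1, $W_p$ converges to a centered Gaussian $W=B+\Xi$. Put $U=YF/\lambda$ and $M=U^\top WU$. Let $e(r)\in\mathbb R^J$ collect the eigenfunctions for $\lambda$. Then
$$U^\top F=U^\top G^\infty U=I,\qquad U^\top G^\infty Y=\lambda U^\top,\qquad U^\top f(r)=e(r).$$

Let $\widehat F$ and $\widehat\Lambda$ hold the $J$ finite-width features and eigenvalues. The pair $(W_p,\widehat F)$ is tight. By (5), each limit point has the form $(W,F\Omega)$ with $\Omega$ orthogonal. Multiplying the first equation of (5) by $U^\top$ gives
$$U^\top W_pY\widehat F=U^\top\widehat F\,\sqrt p\,(\widehat\Lambda-\lambda I).$$
So $\Omega^\top M\Omega$ is the limit of $\sqrt p(\widehat\Lambda/\lambda-I)$. It is therefore diagonal with nonincreasing entries. If $M$ has simple spectrum, this determines $\Omega$ up to signs and proves convergence.

The support of $M$ is a linear space that contains $e(r)e(r)^\top-I$ for every $r$. Since $\mathbb E[ee^\top]=I$, we can choose $r_1,\dots,r_J$ such that the $e(r_i)$ form a basis. By Ostrowski's theorem, the eigenvalues of $\sum_i\theta^ie(r_i)e(r_i)^\top$ have orders $\theta,\dots,\theta^J$ as $\theta\downarrow0$, so they are distinct for small $\theta$. Subtracting a multiple of $I$ keeps them distinct. The discriminant is thus a nonzero polynomial on the support of $M$, and it is almost surely nonzero.

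Finally, $M$ and $-M$ have the same law. So the top and bottom $j$-dimensional eigenspaces of $M$ have the same law. They are almost surely different, hence neither is deterministic. ∎

## Appendix C. The limit at every depth: proof of Theorem 2(i)

### C.1 Preliminaries

"Definable" refers to the structure $\mathbb R_{\mathrm{an},\exp}$. It contains the semialgebraic sets and the exponential, and it is o-minimal [18]. We use the following facts.

- A definable function of one variable has one-sided limits in $[-\infty,\infty]$. A definable function on an open subset of $\mathbb R^M$ is continuous off a definable set of dimension less than $M$, and such sets are null. A nonempty definable set $A$ satisfies $\dim(\bar A\setminus A)<\dim A$ [17].
- The integral of an integrable semialgebraic family of functions is definable in the parameters [19].
- Under a log-concave law, a polynomial $X$ satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$, with $C$ depending only on its degree [20].
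- A log-concave density with mean zero and identity covariance is at most $Ce^{-|v|/C}$, with $C$ depending only on the dimension [21].

**Lemma 2.** *Let $\Theta:(0,1)\times\mathbb R^M\to\mathbb R$ be definable. For almost every $\xi$, $\Theta(t,\xi')$ has a limit in $[-\infty,\infty]$ as $(t,\xi')\to(0,\xi)$.*

*Proof.* After composing with $s\mapsto s/(1+|s|)$, we may assume that $\Theta$ is bounded. Its discontinuity set $A$ has dimension at most $M$. So the $\xi$ with $(0,\xi)\in\bar A$ form a set of dimension less than $M$.

For any other $\xi$, $\Theta$ is continuous on small half-balls around $(0,\xi)$, so its cluster values there form an interval. The triples $(0,\xi,\text{cluster value})$ lie in the frontier of the graph of $\Theta$, which has dimension at most $M$. The interval is therefore a point, except for $\xi$ in a set of dimension less than $M$. ∎

Call a sequence of random vectors $X_p$ *tame* if $X_p=\Theta(p^{-1/2},w_p)$, where:

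- $w_p$ takes values in a countable disjoint union of Euclidean spaces;
- $w_p$ converges in law to a limit that is absolutely continuous on each component;
- $\Theta$ is definable on each component.

By Lemma 2 and the extended continuous mapping theorem, a tight tame sequence converges in law.

### C.2 Induction over layers

The features are tight by Step 0, so it suffices to show that $(\Phi_1,\dots,\Phi_\ell)$ is tame for every $\ell$. The matrix $\Phi_1$ is deterministic, and $\Phi_{\ell+1}$ is semialgebraic in $G_\ell$. We therefore assume tameness up to $\Phi=\Phi_\ell(t,w)$, where $t=p^{-1/2}$, and adjoin $G_\ell$.

**Cells.** For $c\subset S$, let $A_c$ be the set of $r$ such that $(\Phi r)_x>0$ exactly for $x\in c$. These convex cones partition the weight space. On each of them, $\mathsf X(r)=\sigma(\Phi r)\sigma(\Phi r)^\top$ is a polynomial of bounded degree.

The Gaussian integral of a monomial over a cone is a constant times its Lebesgue integral over the part of the cone inside the unit ball. So $\pi_c=\pi(A_c)$ and all moments of $\pi$ on $A_c$ are definable in $(t,w)$.

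Put $\beta_c(w)=\lim_{t\to0}t^{-2}\pi_c(t,w)$, and call $c$ *rare* if $\beta_c(w)<\infty$. The set of rare cells is a definable function of $w$. It is thus locally constant off a null set.

**The new state.** Given $w_p$, draw the $p$ neurons and append the following to the state.

1. The set of rare cells, and the number $N_c$ of neurons in each.
2. The position of each neuron in a rare cell $A_c$, centered and whitened by the mean and covariance of $\pi(\cdot\mid A_c)$.
3. A vector $\chi$ that describes the other $p'=t^{-2}-\sum_cN_c$ neurons.

To define $\chi$, note that these $p'$ neurons are conditionally i.i.d. from $\pi$ conditioned on the non-rare cells. Let $\mathsf m$ and $\Sigma$ be the mean and covariance of $\mathsf X$ under that law. Write their sum of $\mathsf X(r_i)$ as $p'\mathsf m+\sqrt{p'}\,\Sigma^{1/2}\chi$. Where this does not determine $\chi$, complete it by an independent standard Gaussian.

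For each value of the discrete data in item 1, $G_\ell$ is a definable function of $t$ and the continuous coordinates.

**Convergence of the new state.** Fix $w$ outside a null set, and a deterministic sequence $w_p\to w$. By Lemma 2, $p\pi_c\to\beta_c(w)$. So the counts $N_c$ converge to independent Poisson variables. Given the counts, the positions and $\chi$ are independent.

When $0<\beta_c(w)<\infty$, the density of a whitened position $v$ is definable in $(t,w,v)$. By Lemma 2 in the variables $(w,v)$ and Fubini's theorem, for almost every $w$ it converges at almost every $v$. It is log-concave and isotropic, hence dominated by $Ce^{-|v|/C}$. So it converges in $L^1$ to a density that depends only on $w$.

Now let $X$ be any linear functional of $\mathsf X-\mathsf m$. Let $\pi'_c\ge\pi_c$ be the conditional probabilities of the non-rare cells. Each $\pi(\cdot\mid A_c)$ is log-concave, so
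$$\mathbb EX^4\le C\sum_c\pi_c'\,\mathbb E[X^2\mid A_c]^2\le\frac{C\,(\mathbb EX^2)^2}{\min_c\pi_c},$$
where $c$ runs over the non-rare cells. Since $p'\min_c\pi_c\to\infty$, Lyapunov's condition holds uniformly over $X$. Thus $\chi$ converges to a standard Gaussian vector, however degenerate $\Sigma$ becomes.

We have shown that, for almost every $w$, the conditional law of the new coordinates converges along every sequence $w_p\to w$. Its limit is absolutely continuous on each component. By the extended continuous mapping theorem, the enlarged state converges in law to an absolutely continuous limit. This closes the induction.

**Identification.** The conditional variance of $G_\ell$ tends to zero, so $G_\ell-\mathcal K(\Phi_\ell)\to0$ in probability. With the stated convention at $u_\ell=0$, the pairs $(G,\Phi)$ such that $\Phi$ is an admissible filter output for $G$ form a closed set. Indeed one may take $Z=[G^{1/2},0]$ with a fixed number of columns, and limits of leading eigenvectors are leading eigenvectors. So the limit is almost surely a run of the infinite-width recursion. ∎

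## Appendix D. Emergence in width: proof of Theorem 3

### D.1 Preliminaries

Rescale the labels so that $|\lambda_k|=1$, and let $h_>=\sum_{j>k}\lambda_je_j\otimes e_j$. The proof of (i) uses $p^\star$ only through
$$k+\|h_>\|_2^2\le p^\star,\qquad \|\omega\|_m\le C_mp^\star. \tag{7}$$
We keep the notation $\mathbf a$, $\mathbf C$, $V$, $\widehat\Pi$ of Appendix A. For a kernel $w$, put $\mathbf C_w=[w(r_i,r_j)/p]$, and write $\mathbf C_>=\mathbf C_{h_>}$. Let $\Pi$ be the projector on $e_1,\dots,e_k$.

Eigenfunctions with nonzero eigenvalue lie in $\mathcal F$. By Minkowski's inequality, the moment bound on $\mathcal F$ extends to vector-valued functions with coordinates in $\mathcal F$. It thus also holds for kernels in $\mathcal F\otimes\mathcal F$, with constant $\kappa_m^2$.

We use Rudelson's inequality [22] in the following form. For i.i.d. Hilbert-valued $a_i$ with $\Sigma=\mathbb E\,a_1\otimes a_1$ and empirical version $\widehat\Sigma$,
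$$\big\|\,\|\widehat\Sigma-\Sigma\|\,\big\|_m\le\theta\|\Sigma\|^{1/2}+\theta^2,\qquad \theta=C_mp^{2/m-1/2}\big\||a_1|\big\|_{2m}. \tag{8}$$
To see this, call the left side $\delta$. Symmetrization and the noncommutative Khintchine inequality in rank at most $p$ give
$$\delta\le C_mp^{1/m-1/2}\big\|\max_i|a_i|\,\|\widehat\Sigma\|^{1/2}\big\|_m\le\theta(\|\Sigma\|+\delta)^{1/2},$$
which implies (8).

### D.2 Locating the spectrum

In (i) we may assume that $p$ is large, since otherwise Cauchy–Schwarz suffices. Put $\eta=p^{-\varepsilon/4}$, so that $p^\star\le p\eta^4$. Let $\mathcal J=\{j:|\lambda_j|>\eta\}$, which has at most $p\eta^2$ elements. Define
$$V_{\mathcal J}=[\mathbf e_j]_{j\in\mathcal J},\qquad w=\sum_{j\notin\mathcal J}\lambda_je_j\otimes e_j,\qquad \Gamma_w=[\langle w(r_i,\cdot),w(r_j,\cdot)\rangle/p].$$
We claim that each of
$$\|V_{\mathcal J}^\top V_{\mathcal J}-I\|,\qquad\|\Gamma_w\|^{1/2},\qquad\|\mathbf C_w\| \tag{9}$$
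has $L^m$ norm at most $C_mp^{4/m}\eta$.

For the first, apply (8) to $a_i=(e_j(r_i))_{j\in\mathcal J}$. For the second, apply it to $a_i=w(r_i,\cdot)$, for which $\|\Sigma\|\le\eta^2$ and $\mathbb E|a_i|^2\le p\eta^4$.

For the third, note that
$$\|w(r,r)\|_m\le\|\omega\|_m+C\sum_{j\in\mathcal J,\,j>k}|\lambda_j|\le Cp^\star/\eta .$$
So the diagonal of $\mathbf C_w$ contributes at most $Cp^{1/m}\eta^3$. The off-diagonal part is $4$ times the average of the blocks $I\times I^c$ over all $I\subset\{1,\dots,p\}$. Each block is distributed as a submatrix of $A=[w(r_i,r_j')/p]$, where the $r_j'$ are independent copies. Given the $r_i$, the matrix $AA^\top$ is the empirical second moment of the i.i.d. vectors $a_j=p^{-1/2}(w(r_i,r'_j))_i$, and its mean is $\Gamma_w$. Also $\||a_j|\|_{2m}\le\|w\|_{2m}\le C\sqrt p\,\eta^2$. Applying (8) conditionally proves the claim.

Let $\mathcal E$ be the event that the three quantities in (9) are at most $\gamma/8$. Let $\mathcal E_i$ be the same event with neuron $i$ deleted and the normalization kept. Deletion cannot increase the last two quantities. It changes the first by at most $p^{-1}\sum_{j\in\mathcal J}e_j(r_i)^2$, whose $L^m$ norm is at most $C\eta^2$. By Markov's inequality, $\mathcal E$ and $\mathcal E_i$ fail with probability $O(p^{-20})$.

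Write $\mathbf C=V_{\mathcal J}\Lambda_{\mathcal J}V_{\mathcal J}^\top+\mathbf C_w$. On $\mathcal E$, the inequalities of Ostrowski and Weyl give
$$s_k(\mathbf C)\ge1-\gamma/4,\qquad s_{k+1}(\mathbf C)\le\|\mathbf C_>\|\le1-3\gamma/4 .$$
So for $|\zeta|=1-\gamma/2$, the resolvent $R=(\zeta-\mathbf C)^{-1}$ has norm at most $4/\gamma$. Moreover, for $v\in\mathbb C^p$,
$$\Big\|p^{-1/2}\sum_jv_jh(r_j,\cdot)\Big\|_2\le|\Lambda_{\mathcal J}V_{\mathcal J}^\top v|+\|\Gamma_w\|^{1/2}|v|\le2|\mathbf Cv|+|v|. \tag{10}$$
The same statements hold on $\mathcal E_i$ for the system without neuron $i$, which we mark by a superscript $(i)$.

### D.3 Bias and variance

Let $a,b$ lie in the complexification of $\mathcal F$, with $L^2$ norms at most $C$. All pairings below are bilinear. Put $F(a)=\mathbf a^\top R\,\mathbf b\,1_{\mathcal E}$. Let $F_i(a)$ be its analogue without neuron $i$, with the indicator $1_{\mathcal E_i}$. Define
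$$\tilde a_i=\Big(a+p^{-1/2}\sum_{j\ne i}(R^{(i)}\mathbf a^{(i)})_j\,h(r_j,\cdot)\Big)1_{\mathcal E_i}.$$
This function lies in $\mathcal F$, is independent of $r_i$, and has $L^2$ norm at most $C(1+|\mathbf a^{(i)}|)$ by (10). Assumption 1 therefore gives $\|\tilde a_i(r_i)\|_m\le C_m$.

On $\mathcal E\cap\mathcal E_i$, block inversion gives
$$(R\mathbf b)_i=p^{-1/2}R_{ii}\,\tilde b_i(r_i),\qquad F(a)-F_i(a)=p^{-1}R_{ii}\,\tilde a_i(r_i)\tilde b_i(r_i). \tag{11}$$
The complement is negligible, because $|F|,|F_i|\le C|\mathbf a||\mathbf b|$. Hence $\|F(a)-F_i(a)\|_2\le C/p$. The Efron–Stein inequality yields $\operatorname{Var}F(a)\le C/p$.

**The diagonal of the resolvent.** Put
$$\mathsf A=\zeta^2R-\zeta I=\zeta R\,\mathbf C=\mathbf C+\mathbf CR\,\mathbf C,$$
which is bounded on $\mathcal E$. Let $\delta_i$ be the $i$th coordinate vector. On $\mathcal E_i$ there is a vector $t$ with $V^\top t=V^\top\delta_i$ and $|t|^2\le2p^{-1}\sum_{j\le k}e_j(r_i)^2$. Then $t'=\delta_i-t$ satisfies $\mathbf Ct'=\mathbf C_>t'$.

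Expand $\mathsf A_{ii}=t^\top\mathsf At+2t^\top\mathsf At'+t'^\top\mathsf At'$, and use the three expressions for $\mathsf A$ in turn. As $\|\mathbf C_>\|\le1$, we obtain on $\mathcal E\cap\mathcal E_i$
$$|\zeta R_{ii}-1|\le C\big(|t|^2+|\mathbf C_>\delta_i|^2+|\omega(r_i)|/p\big).$$
By (7), the right side has $L^m$ norm at most $C_mp^\star/p$.

**The mean.** By exchangeability and the first identity of (11),
$$\zeta\,\mathbb EF(a)=\mathbb E[a(r_1)\tilde b_1(r_1)]+O(p^\star/p).$$
Integrating over $r_1$ turns the expectation on the right into $\langle a,b\rangle\,\mathbb P(\mathcal E_1)+\mathbb EF_1(Ha)$.

Take $a=(\zeta-H)^{-1}a_0$, for a unit $a_0\in\mathcal F$. Both $a$ and $Ha$ then have norm at most $C$, so $\mathbb EF_1(Ha)=\mathbb EF(Ha)+O(1/p)$. We conclude that
$$\mathbb EF(a_0)=\zeta\,\mathbb EF(a)-\mathbb EF(Ha)=\langle a_0,(\zeta-H)^{-1}b\rangle+O(p^\star/p).$$

On $\mathcal E$ we have $I-\widehat\Pi=(2\pi i)^{-1}\oint R\,d\zeta$, and the same identity links $\Pi$ and $H$. Also $\mathbf a^\top\mathbf b$ has mean $\langle a,b\rangle$ and variance $O(1/p)$. So for unit $a,b\in\mathcal F$,
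$$\operatorname{Var}(\mathbf a^\top\widehat\Pi\,\mathbf b)\le C/p,\qquad|\mathbb E\,\mathbf a^\top\widehat\Pi\,\mathbf b-\langle a,\Pi b\rangle|\le Cp^\star/p. \tag{12}$$
Since $Q=\mathbf f_x^\top\widehat\Pi\,\mathbf f_{x'}$, this is the first claim of (i).

**A single feature.** If $k>1$, then (7) also holds at rank $k-1$ with the same $p^\star$. Subtracting the two instances of (12) controls $X(a)=\mathbf a^\top\hat v_k\hat v_k^\top\mathbf e_k$. Its variance is at most $C\|a\|_2^2/p$. By the Riesz theorem, its mean is $\langle a,e_k+\varrho\rangle$ for some $\varrho$ with $\|\varrho\|_2\le Cp^\star/p$.

Choose the sign so that $\alpha=\hat v_k^\top\mathbf e_k\ge0$. Then $X(f_x)=\alpha\varphi_k(x)$ and $X(e_k)=\alpha^2$. Since $\int\langle f_x,\varrho\rangle^2d\nu\le\|T\|\|\varrho\|_2^2$, the right side of (2) bounds $\mathbb E\|\alpha\varphi_k-\phi_k\|_{L^2(\nu)}^2$. It also bounds $\mathbb E(1-\alpha)^2\|\phi_k\|_{L^2(\nu)}^2$, because $|1-\alpha|\le|1-\alpha^2|$ and $\|\phi_k\|_{L^2(\nu)}^2\le\|T\|$. This proves (2) on the event $\alpha\ge1/2$.

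The event $\alpha<1/2$ has probability at most $C/p$, by Chebyshev's inequality. On it we use
$$|\varphi_k(x)-\phi_k(x)|^2\le4\|f_x\|_2^2+2\big||\mathbf f_x|^2-\|f_x\|_2^2\big| .$$
By Cauchy–Schwarz and (3), this event contributes at most $C\operatorname{Tr}T/p$. ∎

### D.4 Below the threshold

Put $\tau^2=\|h_>\|_2^2/p+\|\omega\|_2^2/p^2$. From $4\le p^\star/p\le1+\tau+\tau^2$ we get $\tau^2\ge p^\star/(4p)\ge1$. By Assumption 1, the entries of $\mathbf C_>$ have $L^4$ norm at most $C\tau/\sqrt p$ off the diagonal and $C\tau$ on it.

We have $\mathbb E\|\mathbf C_>\|_F^2\ge p\tau^2/2$. Entries with disjoint indices are independent, so $\operatorname{Var}\|\mathbf C_>\|_F^2\le Cp\tau^4$.

Next, $\mathbb E\operatorname{Tr}\mathbf C_>^4\le Cp\tau^4$. By the triangle inequality in the Schatten 4-norm, it suffices to check this for the off-diagonal part. There, cycles on four distinct indices contribute at most $\sum_{j>k}\lambda_j^4\le p\tau^2$. Each of the other $O(p^3)$ cycles contributes $O(\tau^4/p^2)$.

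Thus, for $p\ge C$, with probability at least $0.9$ both $\|\mathbf C_>\|_F^2\ge p\tau^2/4$ and $\operatorname{Tr}\mathbf C_>^4\le C'p\tau^4$. If $p\ge128C'k$, Cauchy–Schwarz then gives
$$\sum_{j<2k}s_j(\mathbf C_>)^2\le\sqrt{2C'kp}\,\tau^2\le p\tau^2/8 .$$
Hence $s_{2k}(\mathbf C_>)^2\ge\tau^2/8$. As $\mathbf C-\mathbf C_>$ has rank at most $k$,
$$|\hat\lambda_k|\ge s_{2k}(\mathbf C_>)\ge\sqrt{p^\star/(32p)} .$$
Since $\hat\lambda_k=\int y\varphi_k^2\,dP$ and $\lambda_k=\int y\phi_k^2\,dP$, this proves (ii). ∎

## Appendix E. Hypercontractivity: proof of Proposition 1

A Gaussian polynomial of degree $b$ satisfies $\|a\|_m\le(m-1)^{b/2}\|a\|_2$ [23]. This proves (a). For (b) we may therefore assume that $\sigma$ is not a polynomial. We use a moment expansion in the spirit of [24].

Fix an even $m$ and an integer $b\ge m/\beta$, and put $\rho=N^{-\beta}$. Let $t_x$ be the part of $f_x$ in the Wiener chaoses of order at least $b$. By compactness of $[\frac12,2]$, we have $c\le\|t_x\|_2\le\|t_x\|_{2m}\le C$. Also
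$$|\langle t_x,t_{x'}\rangle|\le N^{-m}\|t_x\|_2\|t_{x'}\|_2\qquad(x\ne x').$$
So $\|\sum_x\alpha_xt_x\|_2\ge c'|\alpha|$.

We claim that $\|\sum_x\alpha_xt_x\|_m\le C|\alpha|$. This is trivial if $m\rho>1/2$, as $N$ is then bounded. Otherwise expand the $m$th power. Tuples in which every index is repeated contribute at most $C|\alpha|^m$.

Suppose that $x$ occurs once in a tuple. The direction of $g(x)$ has a projection of length $\theta\le\sqrt{2m}\,\rho$ on the span of the other directions in the tuple. By Mehler's formula, the conditional expectation of $t_x$ given those coordinates of $r$ has $L^2$ norm at most $C\theta^b\le CN^{-m}$. Such tuples contribute at most $CN^{-m}(\sum_x|\alpha_x|)^m\le C|\alpha|^m$ in total. The claim follows.

The rest of $\sum_x\alpha_xf_x$ is a polynomial of degree less than $b$, orthogonal to the $t_x$. This gives the first bound of Assumption 1.

The same argument applies to $\sigma^2$, so $\|h(r,r)\|_m\le C\|h(r,r)\|_2$. Since $\|h(r,r)-\omega\|_m\le Ck|\lambda_1|$, the second bound follows. ∎
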